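# Learning Sparse Polynomials over a Fixed Finite Field from Adversarially Corrupted Queries under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite field $\mathbb F$ and a constant $0<\gamma\le1$. We give an algorithm that asks membership queries to an arbitrary function $f:\mathbb F^n\to\mathbb F$ and outputs a circuit whose error under the uniform distribution is at most

$$O\big((t/\epsilon)^{\gamma}\big)\cdot \mathrm{opt}+\epsilon ,$$

where opt is the distance from $f$ to the nearest polynomial with $t$ terms. The running time is polynomial in $n$, $t$ and $1/\epsilon$, with an exponent that depends on $|\mathbb F|$ and $\gamma$. The degree is unrestricted. The hypothesis need not be a sparse polynomial.

We also show that depth-three arithmetic circuits of constant bottom fan-in over a fixed finite field, and parities of constant-width CNF formulas, are learnable in polynomial time with membership queries under the uniform distribution.

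## 1 Introduction

We consider polynomials

$$g=\sum_{\alpha\in\mathcal I}a_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n},\qquad |\mathcal I|\le t,$$

over a fixed finite field, and ask whether they can be learned when the membership oracle is wrong on inputs chosen by an adversary. As in agnostic learning [KSS94], the oracle computes an arbitrary function $f$. We write opt for the smallest fraction of inputs on which $f$ differs from such a polynomial.

When $\mathrm{opt}=0$ the problem is well understood. Following work over $GF(2)$ [RB91, SS93], Bshouty [B95] gave a polynomial-time algorithm for every fixed field under the uniform distribution. See [BBBKV00] for exact learning and [B22] for the query complexity. These algorithms rely on every answer being correct.

When $\mathrm{opt}>0$ much less is known. Decoding and list-decoding algorithms for general degree $k$ over $GF(2)$ work up to the minimum distance $2^{-k}$ [Re54, GKZ08, ABPSS25]. Terms of degree $\log t$ cannot be ignored, so this allows a corrupted fraction of only about $1/t$. The Fourier methods used for decision trees [GKK08] do not apply, since a sparse polynomial may have negligible correlation with every parity. Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK17] learn $AC^0[p]$, which includes sparse polynomials over $GF(2)$, within a polylogarithmic factor of opt, but in quasi-polynomial time. We know of no earlier polynomial-time algorithm that tolerates a corrupted fraction $t^{-c}$ for any constant $c<1$.

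We show that every constant $c>0$ can be tolerated. For a fixed field and any fixed $0<\gamma\le1$, we obtain error $O((t/\epsilon)^\gamma)\,\mathrm{opt}+\epsilon$ under the uniform distribution. The algorithm runs in polynomial time and asks $(t/\epsilon)^{O(1)}\log^2 n$ membership queries. At this level of corruption the oracle need not determine the polynomial, and our hypothesis is a circuit. The constants grow very quickly as $\gamma$ decreases.

Because $\gamma$ is arbitrary, the result also gives new algorithms without noise. Suppose that for every $\xi>0$ the target is $\xi$-close to a polynomial with $(t/\xi)^{O(1)}$ terms. Noise-free algorithms cannot simply be run on such a target. The approximation may have many more than $1/\xi$ terms, so their queries may meet the points where it is wrong. Our algorithm learns all such targets in polynomial time. They include depth-three circuits of constant bottom fan-in over a fixed finite field, with unrestricted top and middle fan-in, and parities of $t$ CNF formulas of constant width. For the latter class, the best bound we know of was quasi-polynomial [CIKK16].

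Our approach starts from the coefficient operators $\Delta$ of [B95]. On a random subcube with few free variables, the degree drops to a small multiple of $\log t$ and interpolation succeeds. This gives the low-order coefficients of the expansion of the target around most points. We then split the variables into a constant number of blocks and carry these coefficients from sampled points to a new point, one block at a time. Predicting block by block from a sampled grid is also the method of Gheorghiu [Gh27], who uses it to preserve correlation with a DNF.

The difficulty for polynomials is that decoding each block afresh multiplies the error by a power of $t$, and these losses accumulate. We lose only a factor of two per block. To do so we use the container method [KW82, BMS15, ST15] to choose a family of low-order coefficients that suffices for all the blocks. Errors can then be removed by comparing sample points two at a time.

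Section 2 introduces the operators and two subroutines. Section 3 gives the algorithm and its consequences.

## 2 Preliminaries

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and let $A$ be an abelian group in which addition, subtraction and comparison take unit time. We work with functions $\Sigma^n\to A$, where $n\ge2$. For polynomials, $\Sigma=A=\mathbb F$. Random points are uniform, logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$.

For $\alpha\in\Sigma^n$ let $\mathrm{supp}\,\alpha=\{i:\alpha_i\ne0\}$ and

$$\chi_\alpha(x)=\prod_{i\in\mathrm{supp}\,\alpha}[x_i=\alpha_i].$$

In one variable, $g(x)=g(0)+\sum_{\sigma\ne0}[x=\sigma](g(\sigma)-g(0))$. Applying this to every variable gives a unique expansion $g=\sum_\alpha c_\alpha\chi_\alpha$ with $c_\alpha\in A$.

The *faces* of $g$ are the empty set and all subsets of the sets $\mathrm{supp}\,\alpha$ with $c_\alpha\ne0$. The *size* of $g$ is its number of faces. Its *degree* is the largest cardinality of a face. A function of $k$ variables has size at most $2^k$, size is subadditive, and fixing variables creates no new faces.

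Let $T=\mathrm{supp}\,\alpha$. For $S\subseteq T$, let $x[S]$ agree with $\alpha$ on $S$, with $0$ on $T\setminus S$, and with $x$ elsewhere. Define

$$\Delta^\alpha g(x)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}g(x[S]).$$

This is a composition of one-variable operators, so $\Delta^\beta\Delta^\alpha=\Delta^{\alpha+\beta}$ when the supports are disjoint. Applying these operators to the expansion gives

$$\Delta^\alpha g=\sum_{\beta:\ \beta_T=\alpha_T}c_\beta\,\chi_{\beta-\alpha}. \tag{1}$$

Suppose $x$ and $y$ agree outside a set $R$. Then

$$g(x)=\sum_{\mathrm{supp}\,\beta\subseteq R}\pi_\beta(x,y)\,\Delta^\beta g(y),\qquad \pi_\beta(x,y)=\prod_{i\in \mathrm{supp}\,\beta}\big([x_i=\beta_i]-[y_i=\beta_i]\big). \tag{2}$$

For $|R|=1$ this is the difference of the one-variable expansions at $x$ and $y$. The general case follows by changing one variable at a time.

If $T$ is a maximal face and $c_\alpha\neq0$, then (1) gives $\Delta^\alpha g=c_\alpha$. So every assignment outside $T$ extends to a point where $g\ne0$. Also, each $x[S]$ is uniform on a $q^{-|T|}$ fraction of $\Sigma^n$. These observations give the following lemma.

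**Lemma 1.** *Let $f,g:\Sigma^n\to A$ and $T\subseteq[n]$.*

1. *If $T$ is not a face of $g$, then $\Delta^\alpha g=0$ whenever $\mathrm{supp}\,\alpha=T$. For $i\notin T$, the set $T\cup\{i\}$ is a face if and only if some $\Delta^\alpha g$ with $\mathrm{supp}\,\alpha=T$ depends on $x_i$.*
2. *A nonzero function of degree at most $k$ is nonzero with probability at least $q^{-k}$.*
3. *If $\mathrm{supp}\,\alpha=T$, a query to $\Delta^\alpha f$ costs $2^{|T|}$ queries to $f$, and $\mathrm{dist}(\Delta^\alpha f,\Delta^\alpha g)\le(2q)^{|T|}\,\mathrm{dist}(f,g)$.*

Our first subroutine interpolates when the noise is well below the minimum distance. It grows terms one variable at a time, as in [B95], and finds their coefficients by majority votes, as in [Re54].

Let $g$ have size at most $2^d$ and degree at most $k\le d$. Suppose $\mathrm{dist}(f,g)\le(2q^2)^{-k}/10$. By Lemma 1,

$$\mathrm{dist}(\Delta^\alpha f,\Delta^\alpha g)\le q^{-k}/10\qquad\text{whenever }|\mathrm{supp}\,\alpha|\le k. \tag{3}$$

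To test whether $\Delta^\alpha g$ depends on some variable in a set $R$, draw $z$ and obtain $z'$ by redrawing the coordinates in $R$. The difference $\Delta^\alpha g(z)-\Delta^\alpha g(z')$ has degree at most $k$ in $(z,z'_R)$. Hence it is nonzero with probability either $0$ or at least $q^{-k}$. By (3), the corresponding probability for $f$ is at most $q^{-k}/5$ or at least $4q^{-k}/5$. Sampling distinguishes the two cases.

Start from the empty face. For each face $T$ found, with $|T|<k$, find all faces $T\cup\{i\}$ by repeatedly halving $[n]\setminus T$ and testing every $\alpha$ with support $T$. This takes $q^{O(d)}\log n$ tests in all. If this budget is exceeded, or the sets found number more than $2^d$, or they are not closed under subsets, output $0$.

Then find the coefficients in order of decreasing support size. Once those with larger supports are known, (1) expresses $c_\alpha$ through $\Delta^\alpha g(z)$ for any $z$. By (3), using $\Delta^\alpha f(z)$ at a random $z$ gives the right value with probability at least $9/10$, so we take a majority. With $q^{O(d)}\log n$ samples for each test and vote, all of them succeed except with probability $2^{-2d}$.

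**Lemma 2.** *Given $k\le d$ and queries to $f$, the procedure above asks $q^{O(d)}\log^2n$ queries, runs in time $q^{O(d)}\mathrm{poly}(n)$, and outputs the expansion of a function of size at most $2^d$. If $f$ is within $(2q^2)^{-k}/10$ of a function $g$ of size at most $2^d$ and degree at most $k$, the output is $g$ with probability at least $1-2^{-2d}$.*

Our second subroutine plays a prediction game. There are at most $Z$ *cells*, each with a true *label*. In each round the player sees a point, which lies in a known collection of cells, and predicts the labels of all these cells. The round is a *mistake* if any prediction differs from the true label. The player then receives a *report*, which gives a label to each cell of the point. The report is *correct* if all its labels are true. Two reports *conflict* if they label a common cell differently.

The player keeps a list of reports, no two of which conflict. It predicts each label from any listed report that mentions the cell, and arbitrarily if there is none. If the new report conflicts with the list, the player discards it together with one conflicting listed report. Otherwise it adds the new report to the list. This is the cancellation rule of the Boyer–Moore majority vote [BM91].

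Suppose $W$ reports are incorrect. Their rounds account for at most $W$ mistakes. Every discarded pair contains an incorrect report, so at most $W$ correct reports are ever discarded. Their rounds account for at most $W$ more mistakes.

In any other round the report is correct and stays in the list forever. It conflicted with nothing when it arrived. So a mistake in this round means that one of its cells was mentioned by no listed report. That cell is mentioned from then on, and there are at most $Z$ such rounds.

**Lemma 3.** *On any sequence with $W$ incorrect reports, the player makes at most $2W+Z$ mistakes.*

The factor 2 does not depend on how many labels a single incorrect report falsifies.

## 3 The Algorithm

In sections 3.1–3.3, $f$ is arbitrary, $g$ is an unknown function of size at most $2^d$, and $\eta=\mathrm{dist}(f,g)$. Given $0<\gamma\le1$, fix the constants

$$r=\lceil 64(\log q)/\gamma\rceil,\qquad s=r^2,\qquad B=2^s .$$

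We may assume that $d$ is a positive multiple of $s$, since rounding up changes only the constants. Put

$$v=\frac{16d}{s},\qquad u=2v,\qquad k=\frac{3d}{r},\qquad M=2d\,2^{ru},\qquad \nu=\frac{(2q^2)^{-k}}{10}.$$

Since $r\ge64$ and $d\ge s$, we have $M\le2d\,2^{d/2}\le2^d$. Also

$$M/\nu\le20d\,q^{41d/r}=O(2^{\gamma d}). \tag{4}$$

### 3.1 Local expansions

Let $J(x)$ be the list of pairs $(\alpha,\Delta^\alpha g(x))$ with $|\mathrm{supp}\,\alpha|\le u$ and $\Delta^\alpha g(x)\ne0$. We first compute $J(x)$ for most $x$.

Choose independent sets $R_1,\dots,R_M\subseteq[n]$, each containing every variable independently with probability $2^{-r}$. We need two conditions.

- **(a)** Every face of $g$ with at most $u$ elements lies in some $R_m$.
- **(b)** No $R_m$ contains a face of $g$ with more than $k$ elements.

Condition (a) fails with probability at most $2^d(1-2^{-ru})^M\le2^de^{-2d}\le2^{-d}$. Condition (b) fails with probability at most $M2^d2^{-rk}\le2^{-d}$. Fix sets that satisfy both.

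Given $x$, for each $m$ fix the variables outside $R_m$ to their values in $x$. Apply Lemma 2 to this restriction of $f$, and let $g_m$ be the output. List all nonzero values $\Delta^\alpha g_m(x_{R_m})$ with $\mathrm{supp}\,\alpha\subseteq R_m$ and $|\mathrm{supp}\,\alpha|\le u$. If some $\alpha$ occurs for several $m$, keep the first. Call the resulting list $\tilde J(x)$. Every computation of $\tilde J$ uses fresh random bits.

By (b), each restriction of $g$ has degree at most $k$. Its distance from the restriction of $f$ has mean $\eta$ over $x$, so it exceeds $\nu$ with probability at most $\eta/\nu$. If all $M$ restrictions of $g$ are recovered, then (a) gives $\tilde J(x)=J(x)$. Therefore

$$\Pr[\tilde J(x)\ne J(x)]\le\rho:=M\eta/\nu+2^{-d}. \tag{5}$$

The adversary may hide some faces of $g$ completely, so we next build a substitute for the family of faces. Compute $\tilde J$ at $4^d$ independent random points. Let $\mathcal L$ consist of the empty set and all subsets of the supports in these lists. Each list contributes at most $M2^d$ sets, so $|\mathcal L|\le2^{4d}$.

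Call $x$ *covered* if every support in $J(x)$ belongs to $\mathcal L$. Let $\mu$ be the fraction of points that are not covered. To bound it, regard a fresh point $x$ as one more sample. If $\tilde J(x)=J(x)$ and $x$ is not covered, then its list has a support that is a face of $g$ and occurs in no other list. At most $2^d$ of the $4^d+1$ lists can have such a support. By symmetry, the last list has one with probability at most $2^{-d}$.

**Lemma 4.** *The family $\mathcal L$ is closed under subsets and has at most $2^{4d}$ members, each with at most $u$ elements. Under (a) and (b), inequality (5) holds and $\mathbf E[\mu]\le\rho+2^{-d}$.*

### 3.2 Choosing the coefficients

Changing one block of variables by (2) requires coefficients of higher order. We now arrange that the order stays below $u$ through all $B$ blocks, by keeping some variables fixed. Which variables are kept fixed will depend on the coefficient.

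For $F\in\mathcal L$ and $F\subseteq H\subseteq[n]$, let

$$\mathcal L(F,H)=\{S\in\mathcal L:\ S\cap H=F\}.$$

This family contains $F$, so it is never empty. A variable $i\notin H$ is *heavy* if it lies in at least a $1/B$ fraction of the family. To *saturate* $(F,H)$, repeatedly add the smallest heavy variable to $H$ until none remains.

We process a set $T\in\mathcal L$, listed in some order, as follows. Start with $F=H=\emptyset$ and saturate. Then read the elements $i$ of $T$ in turn. If $i\in H$, do nothing. Otherwise add $i$ to both $F$ and $H$, and saturate. The final $F$ is the *fingerprint* and the final $H$ is the *container*. The whole evolution of $H$ is determined by the sequence of elements put into $F$.

Adding a heavy variable multiplies $|\mathcal L(F,H)|$ by at most $1-1/B$. A variable put into $F$ is not heavy, so adding it multiplies this number by less than $1/B$. The number starts at no more than $2^{4d}$ and stays at least 1. Hence

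$$|F|\le4d/s=v/4,\qquad |H|\le|F|+4dB\ln2\le4dB. \tag{6}$$

Give each variable an independent uniform color in $\{1,\dots,B\}$, and let the block $W_j$ consist of the variables of color $j$. Read each $T\in\mathcal L$ by increasing color, breaking ties by index, and write $H(T)$ for its container. Define

$$\mathcal T_0=\{\emptyset\},\qquad \mathcal T_j=\{T\cup U\in\mathcal L:\ T\in\mathcal T_{j-1},\ U\subseteq W_j\setminus H(T)\}.$$

The members of $\mathcal T_j$ lie in $W_1\cup\dots\cup W_j$, and $\mathcal T_{j-1}\subseteq\mathcal T_j$. We need two more conditions.

- **(c)** Every member of $\mathcal T_B$ has at most $v$ elements.
- **(d)** Every face of $g$ that lies within one block has at most $v$ elements.

Condition (d) fails with probability at most $2^dB^{-v}\le2^{-d}$.

For (c), suppose $T\in\mathcal T_B$ has fingerprint $F$. Let $T_{<j}$ be the part of $T$ with colors below $j$. The definition of $\mathcal T_B$ gives $T\cap W_j\cap H(T_{<j})=\emptyset$ for every $j$.

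Take $i\in T\setminus F$, of color $j$. It was already in $H$ when it was read, but it is not in $H(T_{<j})$. So it entered $H$ in the saturation that followed the insertion of an element of $F$ *of color $j$*. Now the colors of $F$ determine the order of $F$, and hence the saturation in which each variable enters $H$. Therefore they determine the color of every element of $T\setminus F$.

Fix $F\subseteq T\in\mathcal L$ with $|T|>v$ and $|F|\le v/4$, and condition on the colors of $F$. We have shown that at most one coloring of $T\setminus F$ puts $T$ in $\mathcal T_B$ with fingerprint $F$. This coloring has probability at most $B^{-3v/4}=2^{-12d}$. There are at most $2^{4d}2^u\le2^{5d}$ such pairs $(T,F)$, and by (6) they cover every violation of (c).

**Lemma 5.** *For every $\mathcal L$ as in Lemma 4, all containers have at most $4dB$ elements, and conditions (c) and (d) both hold with probability at least $1-2\cdot2^{-d}$.*

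### 3.3 Predicting one block at a time

Fix $\mathcal L$ and a coloring that satisfy (c) and (d). The *state of $x$ at level $j$* is the vector

$$\big(\Delta^\alpha g(x)\big)_{\mathrm{supp}\,\alpha\in\mathcal T_j}.$$

At level 0 it is just $g(x)$. We construct procedures $P_B,\dots,P_0$, where $P_j(x)$ guesses the state of $x$ at level $j$. Let $e_j$ be the probability that any entry of this guess is wrong, over a random $x$ and the random choices of $P_j$.

The procedure $P_B$ reads its answer from $\tilde J(x)$, taking missing entries to be zero. By (5), $e_B\le\rho$.

To construct $P_{j-1}$ from $P_j$, we set up the game of Lemma 3. Fix the variables outside $W_j$. The points of the game are the points of the resulting subcube. For every $\alpha$ with support $T\in\mathcal T_{j-1}$, partition this subcube according to the values of the variables in $H(T)$. A cell is a pair consisting of $\alpha$ and one part. Its true label is the restriction of the function $\Delta^\alpha g$ to that part. The number of cells is at most

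$$Z=2^{4d}\,q^{u}\,q^{4dB}.$$

Let $y$ be covered, and let $x$ lie in the same part as $y$ for $\alpha$. We claim that

$$\Delta^\alpha g(x)=\sum_{\substack{\mathrm{supp}\,\beta\subseteq W_j\setminus H(T)\\ T\cup\,\mathrm{supp}\,\beta\in\mathcal L}}\pi_\beta(x,y)\,\Delta^{\alpha+\beta}g(y). \tag{7}$$

Without the second restriction on $\beta$, this is (2) applied to $\Delta^\alpha g$. Consider a term with $\Delta^{\alpha+\beta}g(y)\ne0$. By Lemma 1, $\mathrm{supp}\,\beta$ is a face of $g$, so (d) gives $|\mathrm{supp}\,\beta|\le v$. Condition (c) gives $|T|\le v$. Hence $\alpha+\beta$ occurs in $J(y)$, and since $y$ is covered its support is in $\mathcal L$. This proves (7).

Every coefficient on the right of (7) is an entry of the state of $y$ at level $j$. Substituting the guess $P_j(y)$ therefore gives a label for every cell of $y$. This is the report of $y$. It is correct whenever $y$ is covered and $P_j(y)$ is right. Each reported label has an expansion with supports in $\mathcal L$, so labels can be computed and compared in time $q^{O(d)}\mathrm{poly}(n)$.

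Let $N=2^dZ$. Independently for each $j$, choose random assignments $z_{j,1},\dots,z_{j,N}$ to $W_j$ and a uniform $\tau_j\in\{0,\dots,N-1\}$. These choices are made once. On input $x$, the procedure $P_{j-1}$ does the following.

1. For $i\le\tau_j$, let $y_i$ be $x$ with block $W_j$ replaced by $z_{j,i}$. Compute the report of $y_i$ from $P_j(y_i)$.
2. Play $\tau_j$ rounds of the game with these points and reports.
3. Present $x$ as the next point. Output the values at $x$ of the predicted labels, using the zero function for a cell that no listed report mentions.

We use the usual conversion from mistakes to error by a random stopping time (see [HW95]). Imagine the game played for all $N$ rounds on $y_1,\dots,y_N$. The assignments $x_{W_j}$ and $z_{j,\tau_j+1}$ are both uniform and independent of everything used in the first $\tau_j$ rounds. So $e_{j-1}$ is at most the expected number of mistakes divided by $N$.

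When $x$ is uniform, each $y_i$ is uniform and independent of the random choices of $P_j$. The expected number of incorrect reports is thus at most $N(e_j+\mu)$. Lemma 3 gives

$$e_{j-1}\le2e_j+2\mu+2^{-d},\qquad\text{and so}\qquad e_0\le2^B(\rho+2\mu+2^{-d}). \tag{8}$$

The computation of $P_0(x)$ calls $P_B$ only at the points $(z_{1,i_1},\dots,z_{B,i_B})$, once for each tuple with $i_j\le\tau_j$ for all $j$. These points do not depend on $x$. We make these calls in advance, at most $N^B$ of them, and store the answers. Then $P_0$ becomes a deterministic circuit $h$ that needs no oracle. This is the hypothesis.

Since $N^B=q^{O(B^2d)}$, the algorithm asks $q^{O(B^2d)}\log^2n$ queries. Its running time and the size of $h$ are $q^{O(B^2d)}\mathrm{poly}(n)$. These bounds hold whether or not (a)–(d) do.

The four conditions fail with total probability at most $4\cdot2^{-d}$. Averaging (8) and using Lemma 4 and (4), we get

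$$\mathbf E[\mathrm{dist}(h,g)]\le2^B(3\rho+3\cdot2^{-d})+4\cdot2^{-d}=O(2^{\gamma d}\eta+2^{-d}).$$

**Theorem 1.** *For every $q\ge2$ and $0<\gamma\le1$ there are constants $c$ and $C=2^{O(((\log q)/\gamma)^2)}$ and an algorithm with the following property. Given an integer $d\ge1$ and membership queries to any $f:\Sigma^n\to A$, it asks at most $2^{Cd}\log^2n$ queries, runs in time $2^{Cd}\mathrm{poly}(n)$, and outputs a circuit $h$ such that, for every $g$ of size at most $2^d$,*

$$\mathbf E[\mathrm{dist}(h,g)]\le c\,\big(2^{\gamma d}\,\mathrm{dist}(f,g)+2^{-d}\big).$$

### 3.4 PAC-learning

We now pass to targets that are only close to functions of small size. For $t,\lambda\ge1$, call $g$ *$(t,\lambda)$-approximable* if for every integer $m\ge1$ there is a function $g_m$ of size at most $(t2^m)^\lambda$ with $\mathrm{dist}(g,g_m)\le2^{-m}$.

Let $g$ be such a function, let $\eta=\mathrm{dist}(f,g)$, and let $0<\epsilon\le1/2$. For an integer constant $m_0\geq0$, put

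$$m=\lceil2\log(t/\epsilon)\rceil+m_0,\qquad d=\lceil\lambda\log(t2^m)\rceil,\qquad\gamma'=\frac{\gamma}{3\lambda}.$$

Then $d\ge m$ and $t2^m\le2^{m_0+1}(t/\epsilon)^3$. Hence

$$2^{\gamma'd}\le2^{1+m_0/3}(t/\epsilon)^\gamma,\qquad 2^{\gamma'd}\,2^{-m}\le2^{1-2m_0/3}\,\epsilon .$$

Apply Theorem 1 with $\gamma'$ and compare with $g_m$. If $m_0$ is large enough in terms of $c$, then

$$\mathbf E[\mathrm{dist}(h,f)]\le(c+1)\,2^{\gamma'd}(\eta+2^{-m})+c\,2^{-m}\le O\big((t/\epsilon)^\gamma\big)\,\eta+\epsilon/4 .$$

By Markov's inequality, a run achieves twice this bound with probability at least $1/2$. Make $\lceil\log(2/\delta)\rceil$ independent runs. Estimate all their errors within $\epsilon/4$, with confidence $1-\delta/2$, on fresh random points. Return the hypothesis with the smallest estimate.

**Theorem 2.** *Fix $q\ge2$, $\lambda\ge1$ and $0<\gamma\le1$. There is an algorithm that, given $t\geq1$, $0<\epsilon,\delta\le1/2$ and membership queries to any $f:\Sigma^n\to A$, runs in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$, asks $(t/\epsilon)^{O(1)}\log^2n\,\log(1/\delta)$ queries, and outputs a circuit $h$. For every $(t,\lambda)$-approximable $g$, with probability at least $1-\delta$,*

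$$\mathrm{dist}(h,f)\le O\big((t/\epsilon)^\gamma\big)\,\mathrm{dist}(f,g)+\epsilon .$$

*All constants and exponents depend only on $q$, $\lambda$ and $\gamma$.*

It remains to show that the classes in the introduction are approximable. Suppose $g$ is a sum of $t$ functions, each of which can be evaluated in rounds. Suppose every round reads at most $b$ new variables and, whatever happened earlier, ends the evaluation with probability at least $\theta$.

Cut each evaluation off after $\ell=\lceil\theta^{-1}\ln(t2^m)\rceil$ rounds, and output zero if it is unfinished. This changes $g$ with probability at most $t(1-\theta)^\ell\le2^{-m}$. Each truncated summand is a decision tree of depth at most $b\ell$, and so is a sum of at most $q^{b\ell}$ functions of $b\ell$ variables. The total size is at most $t(2q)^{b\ell}$. Therefore $g$ is $(t,\lambda)$-approximable with $\lambda=O(b\,\theta^{-1}\log q)$.

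Consider a product of any number of affine forms over a field of size $q$, each in at most $b$ variables. In each round choose a factor that depends on an unread variable, and read its unread variables. Its value is uniform, so with probability $1/q$ it is zero and we stop. If no such factor remains, the product is known. Thus $\theta=1/q$. Monomials are the case $b=1$.

For a CNF formula with clauses of width at most $b$, read an undetermined clause in each round. It is false with probability at least $2^{-b}$. DNF formulas are handled dually. Theorem 2 now gives the main result.

**Theorem 3.** *Fix a finite field $\mathbb F$, an integer $b\ge1$ and $0<\gamma\le1$. Let $\mathcal C$ be one of the following classes of functions of $n$ variables:*

1. *polynomials over $\mathbb F$ with at most $t$ terms, of any degree;*
2. *sums over $\mathbb F$ of at most $t$ products of affine forms, each form in at most $b$ variables;*
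3. *parities of at most $t$ Boolean CNF or DNF formulas of width at most $b$.*

*Given membership queries to any $f$ with the same domain and range, one can find, with probability at least $1-\delta$, a circuit whose error under the uniform distribution is at most*

$$O\big((t/\epsilon)^\gamma\big)\cdot\min_{g\in\mathcal C}\mathrm{dist}(f,g)+\epsilon ,$$

*in time $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta))$ and with $(t/\epsilon)^{O(1)}\log^2n\,\log(1/\delta)$ queries. In particular, each class is PAC-learnable in polynomial time with membership queries under the uniform distribution.*

We do not know whether a factor $(t/\epsilon)^{o(1)}$ is possible in polynomial time. Over $GF(2)$, a polynomial of degree $an$ has at most $2^{O(a\log(1/a))n}$ terms. For a small constant $a$ and *every* constant $a'>0$, such a learner would distinguish these polynomials, corrupted on a $2^{-a'n}$ fraction of inputs, from random functions in time less than $2^n$. The decoding method of [SSV17] needs $a'=\Omega(a^2)$ even for random errors and time $2^{O(n)}$. This suggests that the improvement is difficult, but it is not a lower bound.

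## References

[ABPSS25] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, M. Sudan. Low degree local correction over the Boolean cube. In *SODA*, 2025. arXiv:2411.07374.

[B95] N. H. Bshouty. A note on learning multivariate polynomials under the uniform distribution. In *COLT*, 1995.

[B22] N. H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.

[BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

[BM91] R. S. Boyer, J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[BMS15] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28(3), 2015.

[CIKK16] M. L. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Learning algorithms from natural proofs. In *CCC*, 2016.

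[CIKK17] M. L. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Agnostic learning from tolerant natural proofs. In *APPROX/RANDOM*, 2017.

[Gh27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GKK08] P. Gopalan, A. T. Kalai, A. R. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[GKZ08] P. Gopalan, A. R. Klivans, D. Zuckerman. List-decoding Reed–Muller codes over small fields. In *STOC*, 2008.

[HW95] D. P. Helmbold, M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

[KSS94] M. J. Kearns, R. E. Schapire, L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[KW82] D. J. Kleitman, K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2), 1982.

[RB91] R. M. Roth, G. M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM Journal on Computing*, 20(2), 1991.

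[Re54] I. S. Reed. A class of multiple-error-correcting codes and the decoding scheme. *Transactions of the IRE Professional Group on Information Theory*, 4, 1954.

[SS93] R. E. Schapire, L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. In *COLT*, 1993.

[SSV17] R. Saptharishi, A. Shpilka, B. L. Volk. Efficiently decoding Reed–Muller codes from random errors. *IEEE Transactions on Information Theory*, 63(4), 2017.

[ST15] D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201(3), 2015.
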